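\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Vibration Suppression for Coupled Wave PDEs on Growing Domains:
A Sharp Condition for Robustness to Semilinear Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cable of time-varying length that carries a payload is modeled by coupled wave PDEs, with an ODE at one end and with actuation and sensing at the other. Wang and Krstic designed an exponentially stabilizing output feedback for two linear waves with distinct speeds on a domain of bounded length. We allow any number of waves, speeds that coincide or cross, and unbounded length. We assume that the ODE is controllable and observable and that the boundary moves uniformly more slowly than the slowest wave. A linear sampled output feedback, which needs no preview of the motion, then brings the state to zero in finite time. Our main result identifies the motions for which stability can be guaranteed under unknown semilinear terms of order $k>1$. Let the length be bounded away from zero, and let $s_j$ be the duration of the first $j$ round trips of the slowest wave. If $\sum_j s_jk^{-j/2}<\infty$, the linear controller, run with a shrinking sampling period, is locally stabilizing under all such terms, with decay faster than any exponential. If the series diverges and one wave is the slowest everywhere, there is a plant with the same speeds for which no causal controller guarantees local stability. For payout at a fixed fraction of the wave speed, the critical fraction is $(\sqrt k-1)/(\sqrt k+1)$, which is $3-2\sqrt2$ for quadratic terms.
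\end{abstract}
\begin{IEEEkeywords}
wave PDE, moving boundary, output feedback, finite-time stabilization, robustness.
\end{IEEEkeywords}

\section{Introduction}
\paragraph{Cables of time-varying length}
A construction vessel lowers its payload on a cable that can be actuated and sensed only at the crane. Wang and Krstic \cite{WK} describe the vibrations by two coupled wave PDEs on $[0,l(t)]$, with an ODE at the payload. Their main theorem \cite[Theorem 4]{WK} states that a collocated observer-based feedback makes the linearized model exponentially stable. It assumes that $l$ is bounded, that the two wave speeds differ everywhere, that the payout is slower than both waves, and that the ODE is controllable and observable. Nonlinear effects are examined by simulation. We ask whether the bound on $l$ is needed, and for which motions a design based on the linear model can withstand neglected terms of higher order.

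\paragraph{Boundary control of hyperbolic PDE-ODE systems}
On a fixed domain, backstepping for coupled transport PDEs \cite{HDVK} was extended to PDE-ODE systems by state feedback in \cite{DBHK} and by output feedback in \cite{DGK,AB}. Identical speeds and arbitrary decay rates are treated in \cite{CVQK}. For PDEs without an ODE, finite-time stabilization is known with time-dependent coefficients \cite{CHOS}; see also the survey \cite{HO}. Finite-time and prescribed-time designs with an ODE appear in \cite{WAR,IEPR}. For $2\times2$ PDE-ODE systems with known nonlinearities, \cite{SAC} gives a predictive controller and a collocated observer.

\paragraph{Boundary control on moving domains}
Variable-length cables with a payload are stabilized in \cite{AC,WPK,WK2,WK}. For a single linear wave equation without an ODE, stabilization, observability and controllability under a moving boundary are studied in \cite{Gugat,HH,Mokhtari}. The last two works allow growing domains, and their sharp times are expressed through reflected characteristics. We know of no earlier characterization of the motions that permit robust stabilization.

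\paragraph{Stability by the first approximation}
For a time-varying ODE, exponential stability that is not uniform in the initial time can be destroyed by terms of higher order. The Chetaev--Malkin--Massera criterion restores it when their order is high enough \cite{Massera}. A growing cable has a similar nonuniformity, which feedback cannot remove. A disturbance born near the crane can take one round trip to be detected and a second one to be cleared, and the round trips get longer. Meanwhile the plant may amplify the disturbance exponentially, and the nonlinearity converts it into a new one. This competition leads to a series of the type introduced by Brjuno for small divisors \cite{Brjuno}.

\paragraph{Contribution}
All results assume bounded coefficients, speeds bounded away from zero, a boundary that is uniformly slower than the waves, and a controllable and observable ODE.
\begin{itemize}
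\item Theorem \ref{th:lin} removes the bound on the length and the distinctness of the speeds required in \cite{WK}, and replaces exponential by finite-time convergence. The settling time is arbitrarily close to two round trips.
\item Theorem \ref{th:nl} proves local stability under unknown semilinear terms of order $k$, provided that $\inf l>0$ and $\sum_j s_jk^{-j/2}<\infty$. The controller is linear and does not depend on $k$. Its sampling period shrinks with time, but a constant period suffices below the critical payout speed (Corollary \ref{cor}).
\item Theorem \ref{th:nec} shows that the series condition, the order of the decay and the two round trips cannot be improved by any causal controller. This is a worst-case statement over plants with given speeds, proved when $\inf l>0$ and one wave is the slowest everywhere. The distinct speeds of \cite{WK} always have the latter property.
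\end{itemize}
The quasilinear terms of the full cable model in \cite{WK} are not covered. Remarks \ref{rem:speed} and \ref{rem:obs} explain two adjustments to the hypotheses of \cite{WK}. Table \ref{tab} compares the results.

The parts of the controller come from known ideas. Solving the PDE in the space direction is classical \cite{Russell,Li}. Our planner and observer follow the pattern of \cite{SAC}, and moving-horizon estimators for PDEs appear in \cite{Bhan}. Superposing finite responses to successive innovations is borrowed from system level synthesis \cite{SLS}. The adversarial proof of necessity is in the spirit of \cite{XG}.

\begin{table}[!ht]
\centering
\caption{Results on boundary control of hyperbolic PDE-ODE systems.}\label{tab}
\begin{tabular}{lllll}
\hline
 & Domain & Speeds & Nominal convergence & Nonlinear terms\\
\hline
\cite{DBHK,DGK} & fixed & ordered & exponential & none\\
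\cite{CVQK} & fixed & ordered or identical & any exponential rate & none\\
\cite{SAC} & fixed & one per direction & asymptotic & known\\
\cite{WK} & moving, bounded & distinct & exponential & in simulation\\
This paper & moving, possibly unbounded & unordered & finite time & unknown, semilinear (local result)\\
\hline
\end{tabular}
\end{table}

\paragraph{Organization}
Section \ref{sec:prob} states the problem. Sections \ref{sec:con} and \ref{sec:obs} construct the planner and the observer. Section \ref{sec:out} closes the loop and proves stability. Section \ref{sec:nec} proves necessity, and Section \ref{sec:end} concludes.

\paragraph{Notation}
We write $|\cdot|$ for the maximum norm and the induced matrix norm, $e_1$ for the first unit vector, and $\bar l(t)=\max_{[0,t]}l$. The exponent $\rho$ is $2$ or $\infty$. Powers of the maps $\Theta,\Psi,\Phi$ denote iterates.

\section{Problem Formulation}\label{sec:prob}
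\subsection{General plant}
For $u(x,t)\in\mathbb R^n$, $0<x<l(t)$, and $Q=\mathrm{diag}(q_1,\dots,q_n)$, consider
\begin{align}
u_{tt}&=Q(x)^2u_{xx}+E_1(x)u_x+E_2(x)u_t+F,\label{w1}\\
u_{tt}(0,t)&=E_3u_t(0,t)+E_4u_x(0,t)+F_0,\label{w2}\\
u_x(l(t),t)&=U(t).\label{w3}
\end{align}
The input is $U$, the measurement is $u_t(l(t),t)$, and $F,F_0$ are unknown forces. The plant of \cite{WK} is the case $n=2$, $F=F_0=0$, with rescaled inputs.

\subsection{Reformulated plant}
As in \cite{WK}, we work with a first-order system. For $z=(p,r)\in\mathbb R^{2n}$, $W\in\mathbb R^{n_0}$ and $\Lambda=\mathrm{diag}(Q,-Q)$, it reads
\begin{align}
z_t+\Lambda(x)z_x&=T(x)z+f(x,t),\label{p1}\\
p(0,t)&=CW(t)+Rr(0,t),\label{p2}\\
\dot W(t)&=AW(t)+Br(0,t)+f_0(t),\label{p3}\\
r(l(t),t)&=V(t)+d_a(t),\label{p4}
\end{align}
with input $V$ and output $y(t)=p(l(t),t)+d_s(t)$. The disturbances $f,f_0,d_a,d_s$ are locally bounded, and $\D(s,t)$ is the largest of their essential suprema over the time interval $(s,t)$. The state $Z=(z,W)$ has the norm
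\[
\|Z(t)\|_\rho=\max\{\|z(\cdot,t)\|_{L^\rho(0,l(t))},\,|W(t)|\}.
\]
Put $q=\min_iq_i$ and $\tau(x)=\int_0^xdx'/q(x')$.

\begin{assum}\label{a1}
On $[0,\infty)$, the $q_i$ are Lipschitz with $0<\underline q\le q_i\le\bar q$, and $T$ is measurable and bounded.
\end{assum}
\begin{assum}\label{a2}
The length $l$ is positive and Lipschitz, and $|\dot l(t)|\le\bar v\,q(l(t))$ a.e.\ for a known $\bar v<1$.
\end{assum}
\begin{assum}\label{a3}
The pair $(A,B)$ is controllable and the pair $(A,C)$ is observable.
\end{assum}

The variables $p=u_t-Qu_x$, $r=u_t+Qu_x$ and $W=u_t(0,\cdot)$ turn \eqref{w1}--\eqref{w3} into \eqref{p1}--\eqref{p4}. Both halves of $Tz+f$ equal
\[
\tfrac12(E_1-QQ')Q^{-1}(r-p)+\tfrac12E_2(r+p)+F,
\]
and $B=E_4Q(0)^{-1}$, $A=E_3-B$, $C=2I$, $R=-I$, $f_0=F_0$. The boundary signals are related by
\begin{equation}\label{UV}
U=Q(l)^{-1}\big(V-u_t(l,t)\big),\qquad y=2u_t(l,t)-V.
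\end{equation}
Here $T$ is bounded if $E_1,E_2$ are, and Assumption \ref{a3} says that $(E_3,E_4)$ is controllable. The quantity $\|Z\|_2^2$ is equivalent to the vibration energy.

\begin{remark}\label{rem:speed}
\emph{Coefficients given on $[0,L]$, as in \cite{WK}, can be extended by constants. Unlike \cite[Assumption 4]{WK}, Assumption \ref{a2} also limits the speed of retraction. Some limit is needed: where $\dot l<-q_i(l)$, the wave $r_i$ leaves the domain at $x=l(t)$, so its value there cannot be prescribed.}
\end{remark}

\begin{remark}\label{rem:obs}
\emph{In \cite{WK} the ODE state is $W=(u(0,\cdot),u_t(0,\cdot))$. With this choice, controllability means that $E_4$ is invertible. The observability in \cite[Assumption 5]{WK} then fails, because a constant displacement is an equilibrium with zero measurement. To regulate the displacement too, one can also measure $u(l(t),t)$. Remark \ref{rem:disp} shows that our stability theorems then hold for this larger state.}
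\end{remark}

\subsection{Round trips and well-posedness}
Define
\[
\xi(t)=t-\tau(l(t)),\qquad \eta(t)=t+\tau(l(t)),\qquad \Theta=\xi^{-1}\circ\eta,\qquad s_j=\Theta^j(0).
\]
A signal that leaves the crane at time $t$ with speed $q$ reaches the payload at $\eta(t)$ and returns at $\Theta(t)$. The slopes of $\xi$ and $\eta$ lie in $[1-\bar v,1+\bar v]$. Hence those of $\Theta$ lie in $[1/\theta,\theta]$, where $\theta=(1+\bar v)/(1-\bar v)$. Also
\begin{equation}\label{trip}
\Theta(t)-t=\tau(l(t))+\tau(l(\Theta(t)))>0,
\end{equation}
so $\Theta$ has no fixed point and $s_j\to\infty$.

A solution of \eqref{p1} is an $L^\rho$ function each of whose components is absolutely continuous, and satisfies its equation, along almost every one of its characteristics. This defines traces on $x=0$, on $x=l(t)$ and on every line $t=\mathrm{const}$. An essential bound for a solution is inherited by its traces.

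\begin{lem}\label{lem:wp}
Let Assumptions \ref{a1}--\ref{a2} hold, $0\le s<s'$ and $X>0$. Each of the following problems has a unique solution for data in $L^\rho$.
\begin{enumerate}
\item[(a)] Forward: \eqref{p1}--\eqref{p4} on $\{s<t<s',\ 0<x<l(t)\}$, with $Z(s)$ and $V$ given.
\item[(b)] Upward: \eqref{p1} with $f=0$ on $\{t>s,\ 0<x<X\}$, with $z(0,\cdot)$ and $p(\cdot,s)$ given. Uniqueness also holds in each of the subregions $t+\tau(x)<s'$ and $t-\tau(x)>s'$, given the data on its own boundary.
\item[(c)] Downward: \eqref{p1} on the part of the region in (a) where $t+\tau(x)>\eta(s)$ and $t-\tau(x)<\xi(s')$, with $z(l(t),t)$ given for $s<t<s'$.
\end{enumerate}
Let $h=s'-s+\bar l(s')$ in (a) and (c), and $h=X$ in (b). The $L^\rho$ norms of all traces, and $|W|$ in (a), are at most $e^{c(1+h)}$ times the sum of the norms of the data and the suprema of the disturbances. The constant $c$ depends only on the coefficients and $\bar v$. If $Z(s)=0$ and $V=d_a=0$ in (a), then
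\begin{equation}\label{short}
\|Z(t)\|_\infty\le e^{c(1+h)}(t-s)\D(s,t).
\end{equation}
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\section{State-feedback control design}\label{sec:con}
Assumptions \ref{a1}--\ref{a3} are in force from now on.

\subsection{Design parameters}
Choose
\begin{equation}\label{epsdef}
\eps(t)=\eps_0e^{-at},\qquad 0<\eps_0\le1,\quad a\ge0,\quad a\eps_0<1-\bar v.
\end{equation}
The maps $\mathrm{id}+\eps$ and $\eta+\eps$ are strictly increasing, and so are
\[
\Theta_\eps=\xi^{-1}\circ(\eta+\eps),\qquad \Psi=\Theta_\eps\circ(\mathrm{id}+\eps)\circ\Theta_\eps .
\]
We have $\Theta\le\Theta_\eps\le\Theta+\eps/(1-\bar v)$. Since $\eps$ is nonincreasing, this gives
\begin{equation}\label{Psi}
\Theta^2(s)\le\Psi(s)\le\Theta^2(s)+b\,\eps(s),\qquad b=\frac{2\theta+1}{1-\bar v}.
\end{equation}
The inequality $t\le\Theta_\eps(s)$ means $\xi(t)\le\eta(s)+\eps(s)$. Therefore
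\begin{equation}\label{window}
s\le t\le\Theta_\eps(s)\quad\Longrightarrow\quad t-s\le1+2\tau(\bar l(t)).
\end{equation}
We write
\[
\Gamma(t)=\exp\big(c\,(1+\bar l(t)+at)\big),
\]
where $c$ depends only on the coefficients, $\bar v$ and $\eps_0$, and may increase from one occurrence to the next.

By Assumption \ref{a3}, the Gramians
\[
G_c(h)=\int_0^he^{-At}BB^{\top}e^{-A^{\top}t}dt,\qquad
G_o(h)=\int_0^he^{-A^{\top}t}C^{\top}Ce^{-At}dt
\]
are invertible for $h>0$. Their determinants are analytic, so they vanish to finite order at $0$. By Cramer's rule the inverses grow at most like a power of $1/h$, and thus
\begin{equation}\label{gram}
|G_c(\eps(s))^{-1}|+|G_o(\eps(s))^{-1}|\le\Gamma(s).
\end{equation}

\subsection{A plan for all future motions}
The future length is unknown. We therefore plan a solution on the whole half-line $x>0$ and read the control from it wherever the boundary happens to be. Given a time $s$ and a state $\Delta$ on $[0,l(s)]$, proceed as follows.

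1. Freeze the length at $l(s)$. Solve the forward problem on $[s,\eta(s)]$ from $\Delta$, with zero input and no disturbances. Call the solution $(p^\circ,r^\circ,W^\circ)$.

2. Put
\[
r^*(t)=\begin{cases}
r^\circ(0,t),& s<t<\eta(s),\\
-B^{\top}e^{-A^{\top}(t-\eta(s))}G_c(\eps(s))^{-1}W^\circ(\eta(s)),& \eta(s)<t<\eta(s)+\eps(s),\\
0,& t>\eta(s)+\eps(s).
\end{cases}
\]
Let $\dot W^*=AW^*+Br^*$ with $W^*(s)=W^\circ(s)$, and let $p^*=CW^*+Rr^*$.

3. Solve the upward problem, for every $X$, with $z(0,\cdot)=(p^*,r^*)$ and with $p(\cdot,s)$ equal to the $p$-part of $\Delta$ extended by zero.

We call $(z,W^*)$ the \emph{plan} for $(s,\Delta)$, and denote by $P(t)$ its restriction to $[0,l(t)]$ at time $t$.

\begin{lem}\label{lem:plan}
The plan is linear in $\Delta$, depends on the motion only through $l(s)$, and solves \eqref{p1}--\eqref{p3} without disturbances. It satisfies
\[
P(s)=\Delta,\qquad \|P(t)\|_\rho\le\Gamma(t)\|\Delta\|_\rho\ \ (t\ge s),\qquad P(t)=0\ \ (t\ge\Theta_\eps(s)).
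\]
\end{lem}
\begin{proof}
The first sentence holds by construction. In the triangle $\{t>s,\ t+\tau(x)<\eta(s)\}$, both $z$ and $(p^\circ,r^\circ)$ solve the upward problem with the same data, so they coincide. The base of this triangle is $(0,l(s))$, whence $P(s)=\Delta$.

Lemma \ref{lem:wp}(a) and \eqref{gram} bound $\|(p^*,r^*)\|_{L^\rho}$ and $\sup|W^*|$ by $\Gamma(s)\|\Delta\|_\rho$. Here we use that Step 2 gives $W^*(\eta(s)+\eps(s))=0$, so that $p^*,r^*,W^*$ vanish afterwards. Lemma \ref{lem:wp}(b) with $X=\bar l(t)+1$ now gives the bound on $P(t)$.

By uniqueness, $z=0$ where $t-\tau(x)>\eta(s)+\eps(s)$. If $t\ge\Theta_\eps(s)$, this holds for all $0<x<l(t)$.
\end{proof}

\section{Observer design}\label{sec:obs}
\subsection{Observer structure}
Let $t\ge\Theta_\eps(0)$, and define $\alpha\ge0$ by $\Theta_\eps(\alpha)=t$. Put $t'=\xi(t)=\eta(\alpha)+\eps(\alpha)$. The estimate $\check Z(t)$ is computed from $y$, $V$ and $l$ on $[\alpha,t]$.

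1. Solve the downward problem on $(\alpha,t)$ with $f=0$ and boundary data $(y,V)$. Call the solution $\check z=(\check p,\check r)$. Its region contains the segment $(0,l(t'))\times\{t'\}$ and borders $x=0$ along $(\eta(\alpha),t')$.

2. Put
\begin{align*}
Y(s)&=\check p(0,s)-R\check r(0,s)+C\int_s^{t'}e^{A(s-s')}B\check r(0,s')\,ds',\\
\check W&=G_o(\eps(\alpha))^{-1}\int_{\eta(\alpha)}^{t'}e^{-A^{\top}(t'-s)}C^{\top}Y(s)\,ds.
\end{align*}

3. Solve the forward problem on $[t',t]$ from $(\check z(\cdot,t'),\check W)$, with input $V$ and no disturbances. Its final state is $\check Z(t)$.

\subsection{Observer error}
\begin{lem}\label{lem:obs}
For every input $V$, $\ \|Z(t)-\check Z(t)\|_\rho\le\Gamma(t)\D(\alpha,t)$.
\end{lem}
\begin{proof}
By \eqref{window}, every factor $e^{c(1+h)}$ below is at most $\Gamma(t)$. The difference $z-\check z$ solves the downward problem with source $f$ and data $(-d_s,d_a)$. Its traces on $x=0$ and at time $t'$ are therefore bounded by $\Gamma(t)\D(\alpha,t)$. Equations \eqref{p2}--\eqref{p3} give
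\[
Ce^{-A(t'-s)}W(t')=p(0,s)-Rr(0,s)+C\int_s^{t'}e^{A(s-s')}\big(Br(0,s')+f_0(s')\big)ds'.
\]
This function differs from $Y$ by at most $\Gamma(t)\D(\alpha,t)$ in $L^\rho$. Using it in place of $Y$ in Step 2 would return exactly $W(t')$. Hence $|W(t')-\check W|\le\Gamma(t)\D(\alpha,t)$ by \eqref{gram}. Lemma \ref{lem:wp}(a), applied to the error on $[t',t]$, finishes the proof.
\end{proof}

\begin{remark}\label{rem:disp}
\emph{Observability is used only to obtain Lemma \ref{lem:obs}. Consider \eqref{w1}--\eqref{w3} with $W=(u(0,\cdot),u_t(0,\cdot))$, with $E_4$ invertible, and with $u(l(t),t)$ also measured. Apply the observer to the closed subsystem $(p,r,u_t(0,\cdot))$, for which $C=2I$. Then estimate the displacement from
$u(0,t)=u(l(t),t)-\frac12\int_0^{l(t)}Q^{-1}(r-p)\,dx$.
This multiplies the error by at most $c(1+l(t))$. So Lemma \ref{lem:obs}, and with it all of Section \ref{sec:out}, holds for the full state used in \cite{WK}.}
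\end{remark}

\section{Output-feedback controller and stability analysis}\label{sec:out}
\subsection{Controller}
The sampling instants are $t_0=0$ and $t_{j+1}=t_j+\eps(t_j)$; they tend to infinity. Call $j$ \emph{active} if $t_j\ge\Theta_\eps(0)$, and then put $\alpha_j=\Theta_\eps^{-1}(t_j)$. Let $\Delta_0$ be an arbitrary guess of $Z(0)$. Let $P_j$ be the plan for $(t_j,\Delta_j)$, where for $j\ge1$
\begin{equation}\label{innov}
\Delta_j=\check Z(t_j)-\sum_{i<j}P_i(t_j)\quad\text{if $j$ is active},\qquad \Delta_j=0\quad\text{otherwise}.
\end{equation}
The running estimate and the control are
\begin{equation}\label{ctrl}
\hat Z(t)=(\hat p,\hat r,\hat W)(t)=\sum_{t_j\le t}P_j(t),\qquad V(t)=\hat r(l(t),t).
\end{equation}
This controller is linear. On $[t_j,t_{j+1})$ it uses $y$ only up to time $t_j$, and $l$ only up to the current time. The closed loop is thus solved uniquely, interval by interval, by Lemma \ref{lem:wp}(a).

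Put $\Xi_\rho(t)=\|Z(t)\|_\rho+\|\hat Z(t)\|_\rho$. The next lemma says that the closed loop forgets everything after slightly more than two round trips.

\begin{lem}\label{lem:mem}
The closed loop \eqref{p1}--\eqref{p4}, \eqref{innov}--\eqref{ctrl} satisfies
\begin{align}
\Xi_\rho(t)&\le\Gamma(t)\big(\Xi_\rho(0)+\D(0,t)\big),&& t\ge0,\label{m1}\\
\Xi_\rho(t)&\le\Gamma(t)\D(s,t),&& s\ge0,\ t\ge\Psi(s).\label{m2}
\end{align}
\end{lem}
\begin{proof}
Between sampling instants, $\tilde Z=Z-\hat Z$ solves \eqref{p1}--\eqref{p4} with $V=0$. For $j\ge1$, let $\tilde Z_j^-=Z(t_j)-\sum_{i<j}P_i(t_j)$ be its value before the update at $t_j$. Then
\begin{equation}\label{jump}
\Delta_j=\tilde Z_j^--\tilde Z(t_j).
\end{equation}
If $j$ is active, then $\hat Z(t_j)=\check Z(t_j)$. Lemmas \ref{lem:obs} and \ref{lem:wp}(a) give
\begin{equation}\label{err}
\|\tilde Z(t)\|_\rho\le\Gamma(t)\D(\alpha_j,t),\qquad t_j\le t<t_{j+1},
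\end{equation}
and the same bound for $\tilde Z_{j+1}^-$ with $t=t_{j+1}$. Up to the first active instant, $\tilde Z$ has no jumps and $\xi(t)\le\eta(0)+3$, so $t\le3+2\tau(\bar l(t))$. There Lemma \ref{lem:wp}(a) bounds $\tilde Z$ by the right side of \eqref{m1}. By \eqref{jump},
\begin{align}
\|\Delta_j\|_\rho&\le\Gamma(t_j)\big(\Xi_\rho(0)+\D(0,t_j)\big)&&\text{for all }j,\label{d1}\\
\|\Delta_j\|_\rho&\le\Gamma(t_j)\D(\alpha_{j-1},t_j)&&\text{if $j-1$ is active}.\label{d2}
\end{align}
By Lemma \ref{lem:plan}, only indices with $t_j\le t<\Theta_\eps(t_j)$ contribute to $\hat Z(t)$. The corresponding instants are at least $\eps(t)$ apart, so by \eqref{window} there are at most $\Gamma(t)$ of them. Lemma \ref{lem:plan} and \eqref{d1} now give \eqref{m1}.

For \eqref{m2}, put $s'=\Theta_\eps(s)$, so that $t\ge\Theta_\eps(s'+\eps(s'))$. A contributing index has $t_j>s'+\eps(s')$. As $\mathrm{id}+\eps$ is increasing, $t_{j-1}>s'$. Thus $j-1$ is active and $\alpha_{j-1}>s$, and \eqref{d2} gives the required bound on $\hat Z(t)$. Likewise, the index with $t_j\le t<t_{j+1}$ has $t_j>s'$, and \eqref{err} gives the bound on $\tilde Z(t)$.
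\end{proof}

\subsection{Stability of the linear closed loop}
\begin{thm}\label{th:lin}
Under Assumptions \ref{a1}--\ref{a3}, apply the controller \eqref{innov}--\eqref{ctrl} with any parameters \eqref{epsdef}.

1) Without disturbances, $Z(t)=\hat Z(t)=0$ for $t\ge s_2+b\eps_0$. For every $\sigma>0$ there is $\Upsilon_1$ such that $\Xi_\rho(t)\le\Upsilon_1e^{-\sigma t}\Xi_\rho(0)$. The signals $V$, $y$, and $U$ in \eqref{UV}, vanish after $s_2+b\eps_0$ and are bounded if $\Xi_\infty(0)<\infty$.

2) If $l\le L$ and $a=0$, then for every $\sigma>0$
\[
\Xi_\rho(t)\le\Upsilon_1\big(e^{-\sigma t}\Xi_\rho(0)+\D(0,t)\big),
\]
where $\Upsilon_1$ depends on the motion only through $L$ and $\bar v$.
\end{thm}
\begin{proof}
By \eqref{Psi}, $\Psi(0)\le s_2+b\eps_0$. Use \eqref{m1} for $t<\Psi(0)$ and \eqref{m2} with $s=0$ afterwards, and take $\Upsilon_1=\Gamma(\Psi(0))e^{\sigma\Psi(0)}$. The signals $V$ and $y$ are traces of $z$, and $U=\frac12Q(l)^{-1}(V-y)$. In 2), $\Gamma\le e^{c(1+L)}$ and $\Psi(0)\le4\tau(L)+b$, and the same argument applies with these bounds.
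\end{proof}

\subsection{Stability under unknown semilinear terms}
From now on $d_a=d_s=0$. We consider solutions on an interval $[0,t^+)$ on which $Z,f,f_0$ are locally bounded. The perturbation has \emph{order $k>1$ with constant $K$} if
\begin{equation}\label{order}
\max\{\|f(\cdot,t)\|_{L^\infty},|f_0(t)|\}\le Ke^{Kt}\|Z(t)\|_\infty^k
\quad\text{for a.e.\ $t$ with }\|Z(t)\|_\infty\le1 .
\end{equation}
Nothing else is known about it. Quadratic drag on the cable or on the payload has order $2$. Put $S_m=\Psi^m(0)$, and note that $S_m\ge s_{2m}\to\infty$.

\begin{lem}\label{lem:nl}
Let $k>1$, $K>0$ and $\sum_mk^{-m}S_m<\infty$. There is $\Upsilon_2$ such that every closed-loop solution satisfying \eqref{order} and $\omega:=\Upsilon_2\Xi_\infty(0)<1$ obeys $\Xi_\infty(t)\le\omega^{k^m}$ for $S_m\le t<t^+$ and all $m\ge0$.
\end{lem}
\begin{proof}
Since $\bar l(t)\le l(0)+\bar qt$, there is $c_1>0$ such that $\Gamma_m=e^{c_1(1+S_{m+1})}$ bounds both $Ke^{Kt}$ and the function $\Gamma(t)$ of Lemma \ref{lem:mem} on $[0,S_{m+1}]$. Put
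\[
H_m=4\Gamma_m^2,\qquad h_m=\sum_{i\ge1}k^{-i}\ln H_{m+i},\qquad \Upsilon_2=H_0e^{h_0}.
\]
The $h_m$ are finite by hypothesis. They are positive and nondecreasing, and $kh_{m-1}=\ln H_m+h_m$. Fix $\delta$ with $\Xi_\infty(0)<\delta<1/\Upsilon_2$, and put $\beta_m=(\Upsilon_2\delta)^{k^m}e^{-h_m}$. Then
\begin{equation}\label{beta}
\beta_0=H_0\delta<1,\qquad \beta_m=H_m\beta_{m-1}^k\le\beta_{m-1}.
\end{equation}
Let $\beta(t)=\beta_m$ on $[S_m,S_{m+1})$. It suffices to prove $\Xi_\infty\le\beta$ and let $\delta\downarrow\Xi_\infty(0)$.

Let $t^*\ge0$ be maximal such that $\Xi_\infty\le\beta$ on $[0,t^*)$, and suppose $t^*<t^+$. Consider the linear closed loop with the same initial data, driven by the actual $f,f_0$ before $t^*$ and by zero afterwards. Mark its variables with a star. By \eqref{order}, its disturbances are at most $\Gamma_m\beta_m^k$ on $[S_m,S_{m+1})$. On $[0,S_1)$, \eqref{m1} and \eqref{beta} give
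\[
\Xi_\infty^*\le\Gamma_0(\delta+\Gamma_0\beta_0^k)\le\tfrac14\beta_0+\tfrac14\beta_1\le\tfrac12\beta_0 .
\]
On $[S_m,S_{m+1})$ with $m\ge1$, \eqref{m2} with $s=S_{m-1}$ gives $\Xi_\infty^*\le\Gamma_m^2\beta_{m-1}^k=\beta_m/4$. Thus $\Xi^*_\infty\le\beta/2$ at all times.

The two closed loops agree on $[0,t^*]$. Their estimates $\hat Z$ and inputs $V$ agree until the first sampling instant after $t^*$. By \eqref{short}, $\|Z(t)-Z^*(t)\|_\infty\to0$ as $t\downarrow t^*$. Since $\beta$ is a positive constant just to the right of $t^*$, the bound $\Xi_\infty\le\beta$ extends beyond $t^*$. This contradicts maximality.
\end{proof}

A shrinking sampling period lets us replace $S_m$ by the round-trip times, which do not depend on the design.

\begin{thm}\label{th:nl}
Let Assumptions \ref{a1}--\ref{a3} hold, let $l\ge\underline l>0$, and put $\tau_0=\tau(\underline l)$. Choose first $a$ and then $\eps_0$ in \eqref{epsdef} so that
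\begin{equation}\label{tune}
e^{4a\tau_0}\ge2\theta^2,\qquad b\,\theta^2\eps_0\le\tau_0 .
\end{equation}
Let $k>1$ and $K>0$, and suppose that
\begin{equation}\label{series}
\sum_{j\ge1}s_j\,k^{-j/2}<\infty .
\end{equation}
Then there is $\Upsilon_2$ such that every solution of the closed loop \eqref{p1}--\eqref{p4}, \eqref{innov}--\eqref{ctrl} satisfying \eqref{order} and $\omega:=\Upsilon_2\Xi_\infty(0)<1$ has the following properties.

1) On its interval of existence,
\begin{equation}\label{decay}
\Xi_\infty(t)\le\omega\quad(t\ge0),\qquad \Xi_\infty(t)\le\omega^{k^m}\quad(t\ge s_{2m+1},\ m\ge1).
\end{equation}
This bound decays faster than every exponential in $t$. It also holds a.e.\ for $|V|$ and $|y|$.

2) Suppose that $f$ and $f_0$ are measurable functions of $(x,t,z,W)$ and $(t,W)$, respectively, that satisfy \eqref{order} for all states and are Lipschitz in the state on bounded sets of their arguments. Then the solution exists for all $t\ge0$ and is unique.
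\end{thm}
\begin{proof}
By \eqref{trip}, $S_m\ge s_{2m}\ge4m\tau_0$. Define $x_m\ge0$ by $\Theta^{2m}(x_m)=S_m$. By \eqref{Psi},
\[
0\le\Theta^{2m+2}(x_{m+1})-\Theta^{2m+2}(x_m)\le b\,\eps(S_m).
\]
The slope bound on $\Theta$ and \eqref{tune} give
\[
x_{m+1}-x_m\le\theta^{2m+2}b\,\eps_0e^{-4am\tau_0}\le2^{-m}\tau_0 .
\]
As $x_0=0$, we get $x_m\le2\tau_0\le s_1$, that is, $S_m\le s_{2m+1}$. So \eqref{series} implies the hypothesis of Lemma \ref{lem:nl}, and \eqref{decay} follows. On $[s_{2m+1},s_{2m+3}]$ we have $t=o(k^m)$ by \eqref{series}, so the decay is superexponential. The signals $V,y$ are traces of $z$.

For 2), note that $V$ is a known bounded function between sampling instants. By \eqref{short}, the Picard map is a contraction in $L^\infty$ on short intervals. Hence the solution is unique and continues as long as it stays bounded, which it does by \eqref{decay}.
\end{proof}

\section{Necessity of the condition on the motion}\label{sec:nec}
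\subsection{Test plants}
Suppose that $q=q_1$. For $\mu=\pm1$, consider \eqref{w3} together with
\begin{equation}\label{test}
u_{tt}=Q(Qu_x)_x+w(x,t)|p_1|^ke_1,\qquad u_{tt}(0,t)=(1+\mu)u_t(0,t)+Q(0)u_x(0,t),
\end{equation}
where $w$ is unknown and $|w|\le1$. In first-order form, $T=0$ and
\[
\dot W=\mu W+r(0,t),\qquad p(0,t)=2W-r(0,t).
\]
Assumption \ref{a3} holds, and so does \eqref{order} with $K=1$. The payload is an undamped mass for $\mu=-1$ and is anti-damped for $\mu=1$.

A \emph{causal controller} is any map $y\mapsto V$ on $L^\infty_{\rm loc}$ such that, for each $t$, $V|_{(0,t)}$ depends only on $y|_{(0,t)}$. It may be nonlinear and may depend on the whole motion. In parts 1) and 2) below it may also depend on the initial state. Measuring $u(l(t),t)$ then adds no information, since its derivative is a known function of $y$ and $V$.

\subsection{Lower bounds}
\begin{thm}\label{th:nec}
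Let Assumptions \ref{a1}--\ref{a2} hold with $q=q_1$ and $l\ge\underline l>0$, and let $k>1$. For every causal controller and every $\delta\in(0,1)$ there is a measurable $w$, $|w|\le1$, for which the solution of \eqref{test} with $u(\cdot,0)=0$, $u_t(\cdot,0)=\delta e_1$ satisfies the following.

1) If \eqref{series} fails and $\mu=1$, then $\sup_t\|Z(t)\|_\infty>1$, although $\|Z(0)\|_\infty=\delta$.

2) If \eqref{series} holds, $\mu=\pm1$ and $\sup_t\|Z(t)\|_\infty\le1$, then
\[
\sup_{t\ge s_{2m-1}}\|Z(t)\|_\infty\ge(\delta/\Upsilon_3)^{k^m},\qquad m\ge1,
\]
where $\Upsilon_3$ depends neither on $\delta$ nor on the controller.

Moreover, for $w=0$, no causal controller has a settling time smaller than $s_2$ for all bounded initial states.
\end{thm}
\begin{proof}
\emph{Step 1: geometry.} Use the coordinates $\zeta=t-\tau(x)$ and $\chi=t+\tau(x)$. If $F_1$ is the force on the first wave, then $2\partial_\chi p_1=F_1=2\partial_\zeta r_1$. Put $\Phi=\eta\circ\xi^{-1}$ and $\tau_0=\tau(\underline l)$. For $\zeta\ge0$ the cable occupies $\zeta<\chi<\Phi(\zeta)$. The slopes of $\Phi$ lie in $[1/\theta,\theta]$. Also $\Phi(\zeta)\ge\zeta+2\tau_0$ and $\Phi\circ\xi=\eta=\xi\circ\Theta$. Define
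\[
\epsilon_m=\min\{1,\tau_0\}(2\theta^2)^{-m-3},\qquad
\zeta_0=\eta(0)-\epsilon_0,\qquad \chi_m=\Phi(\zeta_m)-\epsilon_m,\qquad \zeta_{m+1}=\Phi(\chi_m)-\epsilon_{m+1}.
\]
The intervals $I_m=(\zeta_m,\zeta_m+\epsilon_m)$ and $J_m=(\chi_m,\chi_m+\epsilon_m)$ are disjoint and occur in the order $I_0,J_0,I_1,J_1,\dots$. Each rectangle $I_m\times J_m$ lies in the domain.

We have $\Phi^2(\zeta_m)-2\theta\epsilon_m\le\zeta_{m+1}\le\Phi^2(\zeta_m)$ and $2\theta\epsilon_m\le\theta^{-2m-2}2^{-m-2}\tau_0$. Induction gives
\[
\Phi^{2m}(2^{-m-1}\tau_0)\le\zeta_m\le\Phi^{2m}(\eta(0)).
\]
The right side is $\xi(s_{2m+1})$. Since $\xi(0)<0$, the left side exceeds $\xi(s_{2m})=\eta(s_{2m-1})$. Hence
\begin{equation}\label{inter}
s_{2m-1}\le\zeta_m\le s_{2m+1},\qquad m\ge1.
\end{equation}
Put $g_m=\zeta_{m+1}-\chi_m$. Then $g_m\ge\Phi(\chi_m)-\Phi(\zeta_m)\ge(\chi_m-\zeta_m)/\theta$, so
\[
g_m\le\zeta_{m+1}-\zeta_m\le(1+\theta)g_m .
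\]
Thus $\sum k^{-m}g_m$ and $\sum k^{-m}\zeta_m$ converge together. By \eqref{inter} and the monotonicity of $s_j$,
\begin{equation}\label{equiv}
\eqref{series}\iff\sum_mk^{-m}g_m<\infty .
\end{equation}

\emph{Step 2: a force that sends no signal upward.} Let $\varphi_m$ be $1$ on the first half of $J_m$, $-1$ on the second half, and $0$ elsewhere. Put $\bar p(t)=\min\{1,|p_1(0,t)|\}$. For signs $\kappa_m$ to be chosen, let
\[
F_1=\kappa_m2^{-k}\,\bar p(\zeta)^k\varphi_m(\chi)\quad\text{on }I_m\times J_m,\qquad F_1=0\quad\text{elsewhere}.
\]
Because $\int\varphi_m=0$, integration along characteristics gives
\begin{align}
y_1(t)&=p_1(0,\xi(t)),&&\xi(t)>0,\label{y1}\\
r_1(0,t)&=V_1(\eta^{-1}(t))+2^{-k-1}\sum_m\kappa_m\varphi_m(t)\int_{I_m}\bar p^{\,k},&& t>\eta(0).\label{r1}
\end{align}
At earlier times these signals equal $\delta$. The other waves are unforced. Each component of $y$ depends on $V$ with a delay of at least $2\underline l/\bar q$, and $I_m$ precedes $J_m$. So for any signs the closed loop has a unique locally bounded solution, by the method of steps.

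On $I_m\times J_m$, the value of $p_1$ differs from its value at $(x,t)=(0,\zeta)$ by at most $\bar p(\zeta)/2$. Hence $|p_1|\ge\bar p(\zeta)/2$ and $|F_1|\le|p_1|^k$. Set $w=F_1/|p_1|^k$, with $w=0$ where $p_1=0$. Then $|w|\le1$, and we have constructed the solution of \eqref{test} for this $w$.

\emph{Step 3: choice of the signs.} Put $M_m=\int_{I_m}|p_1(0,t)|\,dt$. For $t<\eta(0)$ we have $r_1(0,t)=\delta$ and $W_1\ge\delta$, so $M_0\ge\delta\epsilon_0$.

Suppose that $\kappa_0,\dots,\kappa_{m-1}$ are fixed. The remaining signs do not affect $p(0,t)$ for $t<\chi_m$. By \eqref{y1} and causality, they do not affect $y$ or $V$ before $\xi^{-1}(\chi_m)$. So they do not affect the first term of \eqref{r1} before $\Phi(\chi_m)$, which is the right endpoint of $I_{m+1}$. Up to that time, the two choices of $\kappa_m$ give values of $r_1(0,t)$ that differ by exactly $2^{-k}\varphi_m(t)\int_{I_m}\bar p^{\,k}$, whatever the later signs are. For $t\in I_{m+1}$, the two values of $p_1(0,t)$ therefore differ in modulus by
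\[
2^{1-k}\Big|\int_{J_m}e^{\mu(t-s)}\varphi_m(s)\,ds\Big|\int_{I_m}\bar p^{\,k}
=2^{1-k}e^{\mu(t-\chi_m)}\big(1-e^{-\mu\epsilon_m/2}\big)^2\int_{I_m}\bar p^{\,k}.
\]
Here $|1-e^{-\mu\epsilon_m/2}|\ge\epsilon_m/4$ and $\mu(t-\chi_m)\ge\mu g_m-1$. Choose the sign $\kappa_m$ that gives the larger $M_{m+1}$. The triangle inequality yields
\begin{equation}\label{rec}
M_{m+1}\ge2^{-k-4}\epsilon_m^2\epsilon_{m+1}e^{\mu g_m-1}\int_{I_m}\bar p^{\,k}.
\end{equation}

\emph{Step 4: iteration.} Suppose that $\sup_t\|Z(t)\|_\infty\le1$. Then $\bar p=|p_1(0,\cdot)|$ a.e.\ and $M_m\le1$. H\"older's inequality gives $\int_{I_m}\bar p^{\,k}\ge M_m^k$. Since $\ln(1/\epsilon_m)$ grows linearly in $m$, \eqref{rec} implies
\[
\ln M_{m+1}\ge k\ln M_m+\mu g_m-c_2(m+1).
\]
Dividing by $k^{m+1}$ and summing,
\begin{equation}\label{final}
0\ge k^{-m}\ln M_m\ge\ln\delta-c_3+\mu\sum_{i<m}k^{-i-1}g_i ,
\end{equation}
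where $c_2,c_3$ depend only on $k,\theta,\tau_0$. If $\mu=1$, then \eqref{final} and \eqref{equiv} force \eqref{series}. This proves 1). If \eqref{series} holds, the sum in \eqref{final} is bounded, so $M_m\ge(\delta/\Upsilon_3)^{k^m}$. By \eqref{inter}, $M_m\le\sup_{t\ge s_{2m-1}}\|Z(t)\|_\infty$. This proves 2).

\emph{Step 5: settling time.} Let $w=0$ and $0<\epsilon<\tau_0$. Take two initial states with $p=0$, $W=0$, and $r=\pm e_1$ where $\tau(x)>\eta(0)-\epsilon$ and $r=0$ elsewhere. As in Step 3, before time $\Phi(\eta(0)-\epsilon)$ the two signals $r_1(0,\cdot)$ differ only on $(\eta(0)-\epsilon,\eta(0))$, where the difference is $2$. So the two signals $p_1(0,\cdot)$ differ throughout $(\eta(0),\Phi(\eta(0)-\epsilon))$. Hence the two states differ at all times slightly less than $\xi^{-1}(\Phi(\eta(0)-\epsilon))$. This time tends to $s_2$ as $\epsilon\to0$.
\end{proof}

\subsection{The critical payout speed}
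Call a causal controller \emph{robust of order $k$} if, for all $K,\epsilon>0$, there is $\delta>0$ such that every solution with \eqref{order} and $\|Z(0)\|_\infty\le\delta$ satisfies $\|Z(t)\|_\infty\le\epsilon$ throughout. Our controller is used here with $\Delta_0=0$. Put
\[
v_k=\frac{\sqrt k-1}{\sqrt k+1},\qquad\text{so that}\quad v_2=3-2\sqrt2,\quad v_3=2-\sqrt3 .
\]

\begin{cor}\label{cor}
Fix $k>1$, speeds $Q$ as in Assumption \ref{a1}, and a motion as in Assumption \ref{a2} with $\inf l>0$.

1) Suppose that $q=q_1$. Every plant with these speeds that satisfies Assumptions \ref{a1} and \ref{a3} admits a controller that is robust of order $k$ if and only if \eqref{series} holds.

2) If $\limsup_{t\to\infty}\tau(l(t))/t<v_k$, then \eqref{series} holds, and the conclusion of Lemma \ref{lem:nl} holds for all these plants even with constant sampling ($a=0$). If $\tau(l(t))\ge v_kt$ for all large $t$, then \eqref{series} fails.

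3) If $\dot l=v\,q(l)$ with $0<v<v_k$, then for $0<\omega<1$ the bound \eqref{decay} lies between two functions of the form $\exp(-\mathrm{const}\cdot t^\gamma)$ for large $t$, where
\[
\gamma=\frac{\ln k}{2\ln\frac{1+v}{1-v}}>1 .
\]
If $q=q_1$, no controller that is robust of order $k$ for \eqref{test} guarantees a larger exponent.
\end{cor}
\begin{proof}
Part 1) combines Theorems \ref{th:nl} and \ref{th:nec}.

For 2), suppose that $\tau(l(t))\le vt$ for large $t$, with $v<v_k$. Then \eqref{trip} gives $\Theta(t)\le\vartheta t$ for large $t$, where $\vartheta=(1+v)/(1-v)<\sqrt k$. So \eqref{series} holds. By \eqref{Psi}, $\limsup S_{m+1}/S_m\le\vartheta^2<k$ also when $a=0$, so Lemma \ref{lem:nl} applies. If instead $\tau(l(t))\ge v_kt$, then $s_{j+1}\ge\sqrt k\,s_j$ for large $j$, and the terms of \eqref{series} do not tend to zero.

In 3), $\tau(l(t))=\tau(l(0))+vt$, so $s_j=\tau(l(0))(\vartheta^j-1)/v$. Thus $k^m=(\vartheta^{2m})^\gamma$ is comparable to $t^\gamma$ on $[s_{2m-1},s_{2m+3}]$. Apply \eqref{decay} and part 2) of Theorem \ref{th:nec}.
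\end{proof}

\section{Conclusion and future work}\label{sec:end}
Under Assumptions \ref{a1}--\ref{a3}, collocated linear feedback stabilizes the linear cable-payload model in finite time, however long the cable becomes. Robustness to semilinear terms of order $k$ places a further restriction on the motion. When the length is bounded below and one wave is the slowest everywhere, \eqref{series} is the exact restriction in the worst case over plants.

The design stores past signals and solves PDEs online, and our bounds on its gains grow with the length and with the sampling rate. Quasilinear perturbations, which change the characteristics, remain to be treated. It is also open what the exact condition is for an individual coupled plant, or when the slowest wave changes along the cable.

\section*{Appendix}
\textbf{\emph{Proof of Lemma \ref{lem:wp}:}}
Let $\lambda_i$ be the speed of the component $z_i$. Its characteristics are the level curves of $\ell_i=t-\int_0^xdx'/\lambda_i(x')$, and the map $(x,t)\mapsto(x,\ell_i)$ preserves area. On $x=l(t)$ we have $d\ell_i/dt\in[1-\bar v,1+\bar v]$. So $\ell_i$ is a bi-Lipschitz parameter on this curve, as it is on $x=0$ and on $t=\mathrm{const}$. The constants depend only on $\underline q,\bar q,\bar v$.

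Let $\psi=t-s$ in (a), $\psi=x$ in (b), and $\psi=\bar l(s')-x$ in (c), so that $0\le\psi\le h$. Follow a characteristic from a point of the region in the direction of decreasing $\psi$. We claim that it leaves the region at a point where its component is prescribed.

In (a), by Assumption \ref{a2}, a characteristic of $r$ ends on $t=s$ or on $x=l(t)$. One of $p$ ends on $t=s$, or on $x=0$, where \eqref{p2} applies. For (b) and (c), note that $|dt/dx|\le\tau'(x)$ on every characteristic. Along it, $t+\tau(x)$ is therefore nondecreasing in $x$, and $t-\tau(x)$ is nonincreasing in $x$. In (b), $x$ decreases, so the characteristic stays in either subregion if it starts there. It ends on $x=0$ or, for $p$ only, on $t=s$. In (c), $x$ increases, so both defining inequalities persist until the characteristic meets $x=l(t)$. They force the meeting time into $(s,s')$. This proves the claim.

For a given $g\in L^\rho$, we can thus solve $z_t+\Lambda z_x=g$ by integration along characteristics. In (a) we compute first $r$, then $W$, then $p$. Write the result as $z=z^0+\mathcal Kg$, where $z^0$ depends only on the data and on $f_0,d_a$.

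Use $L^\rho$ norms with weight $e^{-\nu\psi}$, where $\nu\ge|A|+1$. Young's and H\"older's inequalities on each characteristic, followed by integration in $\ell_i$, give two estimates.
\begin{itemize}
\item A source of norm $1$ contributes at most $c\nu^{-1}$ to the norm in the region and at most $c\nu^{1/\rho-1}$ to each trace.
\item Prescribed values of norm $1$ contribute at most $c\nu^{-1/\rho}$ to the norm in the region and at most $c$ to each trace.
\end{itemize}
In (a), the linear map $r(0,\cdot)\mapsto p(0,\cdot)$ given by \eqref{p2}--\eqref{p3} has weighted norm at most $c$. Hence $\|\mathcal K\|\le c/\nu$ in all three cases, with $c$ independent of $\nu$ and of the region.

Fix $\nu$ so that $\|\mathcal KT\|\le1/2$. The equation $z=z^0+\mathcal K(Tz+f)$ then has a unique solution, also in the subregions of (b). The two estimates bound its weighted traces, and variation of constants bounds $W$. Removing the weight costs a factor $e^{\nu h}$. Replacing the $L^\rho$ norms of the disturbances by their suprema costs at most a factor $c(1+h)$.

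Finally, let $Z(s)=0$ and $V=d_a=0$ in (a). The bound just proved gives $|Tz+f|\le e^{c(1+h)}\D(s,t)$ up to time $t$. One more integration, in the order $r,W,p$, gives \eqref{short}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{SLS} J. Anderson, J. C. Doyle, S. Low and N. Matni, ``System level synthesis,'' arXiv:1904.01634, 2019.
\bibitem{AC} B. d'Andr\'ea-Novel and J.-M. Coron, ``Stabilization of an overhead crane with a variable length flexible cable,'' \emph{Comput. Appl. Math.}, 21, pp. 101--134, 2002.
\bibitem{AB} J. Auriol and F. Bribiesca Argomedo, ``Output-feedback stabilization of a class of $n+m$ linear hyperbolic ODE-PDE-ODE systems,'' arXiv:2406.09862, 2024.
\bibitem{Bhan} L. Bhan, Y. Shi, I. Karafyllis, M. Krstic and J. B. Rawlings, ``Moving-horizon estimators for hyperbolic and parabolic PDEs in 1-D,'' arXiv:2401.02516, 2024.
\bibitem{Brjuno} A. D. Brjuno, ``Analytical form of differential equations,'' \emph{Trans. Moscow Math. Soc.}, 25, pp. 131--288, 1971.
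\bibitem{CVQK} G. Chen, R. Vazquez, J. Qiao and M. Krstic, ``Block backstepping control for rapid stabilization of multilayer Timoshenko beams,'' arXiv:2310.11416, 2023.
\bibitem{CHOS} J.-M. Coron, L. Hu, G. Olive and P. Shang, ``Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space,'' arXiv:2004.12594, 2020.
\bibitem{DGK} J. Deutscher, N. Gehring and R. Kern, ``Output feedback control of general linear heterodirectional hyperbolic PDE-ODE systems with spatially-varying coefficients,'' \emph{Int. J. Control}, 92, pp. 2274--2290, 2019.
\bibitem{DBHK} F. Di Meglio, F. Bribiesca Argomedo, L. Hu and M. Krstic, ``Stabilization of coupled linear heterodirectional hyperbolic PDE-ODE systems,'' \emph{Automatica}, 87, pp. 281--289, 2018.
\bibitem{Gugat} M. Gugat, ``Optimal boundary feedback stabilization of a string with moving boundary,'' \emph{IMA J. Math. Control Inform.}, 25, pp. 111--121, 2008.
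\bibitem{HH} B. H. Haak and D.-T. Hoang, ``Exact observability of a 1D wave equation on a non-cylindrical domain,'' arXiv:1705.10652, 2017.
\bibitem{HDVK} L. Hu, F. Di Meglio, R. Vazquez and M. Krstic, ``Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs,'' \emph{IEEE Trans. Autom. Control}, 61(11), pp. 3301--3314, 2016.
\bibitem{HO} L. Hu and G. Olive, ``Control of 1D first-order linear hyperbolic systems: a brief survey,'' arXiv:2610.00139, 2026.
\bibitem{IEPR} A. Irscheid, N. Espitia, W. Perruquetti and J. Rudolph, ``Prescribed-time control for a class of semilinear hyperbolic PDE-ODE systems,'' \emph{IFAC-PapersOnLine}, 55(26), pp. 47--52, 2022.
\bibitem{Li} T. Li, \emph{Controllability and Observability for Quasilinear Hyperbolic Systems}, AIMS and Higher Education Press, 2010.
\bibitem{Massera} J. L. Massera, ``Contributions to stability theory,'' \emph{Ann. of Math.}, 64, pp. 182--206, 1956.
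\bibitem{Mokhtari} Y. Mokhtari, ``On boundary controllability and stabilizability of the 1D wave equation in non-cylindrical domain,'' arXiv:2003.02747, 2020.
\bibitem{Russell} D. L. Russell, ``Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions,'' \emph{SIAM Rev.}, 20, pp. 639--739, 1978.
\bibitem{SAC} T. Strecker, O. M. Aamo and M. Cantoni, ``Predictive feedback boundary control of semilinear and quasilinear $2\times2$ hyperbolic PDE-ODE systems,'' arXiv:2105.09039, 2021.
\bibitem{WK} J. Wang and M. Krstic, ``Vibration suppression for coupled wave PDEs in deep-sea construction,'' arXiv:1911.08455, 2019.
\bibitem{WK2} J. Wang and M. Krstic, ``Output-feedback control of an extended class of sandwiched hyperbolic PDE-ODE systems,'' \emph{IEEE Trans. Autom. Control}, 66, pp. 2588--2603, 2021.
\bibitem{WPK} J. Wang, Y. Pi and M. Krstic, ``Balancing and suppression of oscillations of tension and cage in dual-cable mining elevators,'' \emph{Automatica}, 98, pp. 223--238, 2018.
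\bibitem{WAR} M. Wijnand, B. d'Andr\'ea-Novel and L. Rosier, ``Finite-time stabilization of an overhead crane with a flexible cable submitted to an affine tension,'' \emph{ESAIM Control Optim. Calc. Var.}, 27, art. 94, 2021.
\bibitem{XG} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, 45, pp. 2203--2217, 2000.
\end{thebibliography}
\end{document}
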